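# Minimax Rates for Causal Churn Analysis with the Low-rank Tensor Block Hazard Model

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how accurately counterfactual churn hazards can be estimated in the tensor block hazard model of Gao, Zhang and Yang (2024). We prove an oracle inequality for the weighted maximum likelihood estimator that holds for arbitrary propensities and non-informative censoring. It is linear in the number of parameters, has no logarithmic factor in the tensor dimensions, and needs no incoherence condition. For the logistic link with bounded odds ratios and bounded cumulative hazard, a lower bound matches it up to absolute constants, jointly in all dimensions, ranks and the sampling rate. The lower bound also shows that the parameter tensor cannot be estimated consistently when the customer factors are unrestricted. The retention probabilities given covariates remain estimable. With $r_1$ customer factors carrying random effects of arbitrary distribution, their minimax rate from $N$ customers is $(\log N)^{r_1}/N$, however long the time horizon.

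## 1 Introduction

A firm with many possible retention offers wants to know which one would keep each customer longest. Its records show one offer and at most one churn time per customer, so the other trajectories must be inferred from a model. Gao, Zhang and Yang (2024), hereafter GZY, arrange the hazard parameters of $N$ customers, $T$ periods and $L$ treatments in a tensor $\Theta$. This tensor has $r_1$ customer factors, $r_2$ temporal factors and $r_3$ treatment groups. Their main result, Theorem 5.1 of that paper, bounds the error $\|\widehat\Theta-\Theta\|_F^2$ of a weighted likelihood estimator by the largest of three terms. One of these is a constant multiple of

$$
\frac{L_\alpha^2}{\gamma_\alpha^2}\,\frac{w_{\max}^2}{w_{\min}^2}\,\frac{r_1r_2r_3\,(N\vee T)}{p_{\min}^2\max(r_1,r_2,r_3)}\,\log^2(N+T+L). \tag{1}
$$

Here $L_\alpha$ and $\gamma_\alpha$ depend on the link function, $w_{\min}$ and $w_{\max}$ bound the inverse propensities, and $p_{\min}$ bounds from below the probability of being retained and uncensored.

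Three questions remain. Firstly, no lower bound accompanies (1), so it is not known which of its factors are needed. Secondly, GZY propose to explain part of the customer factors by $d$ covariates, but (1) does not benefit from them: divided by $NT$, it does not vanish as $N$ grows. Finally, decisions depend on retention probabilities, which may be much easier to estimate than $\Theta$.

We answer these questions in terms of the parameter count

$$
D=dr_1+Tr_2+r_1r_2r_3+L\min(\log r_3,\ r_1r_2), \tag{2}
$$

where $d=N$ corresponds to unrestricted customer factors. We make four contributions.

1) **A Sharper Error Bound.** For the links and the estimator considered by GZY, we replace (1) by
$$
\frac{L_\alpha^2}{\gamma_\alpha^2}\,\frac{w_{\max}\log(e/p_{\min})}{p_{\min}}\,D .
$$
The same bound holds without propensity weights. It follows from an oracle inequality that also covers misspecified models (Theorem 5.1 and Corollary 5.2).

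2) **The Minimax Rate.** For the logistic link with bounded odds ratios and bounded cumulative hazard, the minimax squared error per entry is of order $\min(1,\tau^2+D/n_{\rm eff})$. Here $n_{\rm eff}$ is an effective number of churn events, and $\tau$ measures the part of $\Theta$ that the covariates leave unexplained (Theorem 5.3).

3) **An Impossibility Result.** With unrestricted customer factors, no estimator of $\Theta$ is uniformly consistent, even at rank one. This corrects the consistency claim made in GZY (Proposition 5.4).

4) **Horizon-free Estimation of Retention.** When the unexplained part is a random effect with unknown distribution, we estimate the counterfactual retention probabilities at a rate that involves neither $T$ nor a lower bound on survival. The rate is optimal in $N$, including the power of the logarithm (Theorem 5.5).

## 2 Related Work

Likelihood methods for binary low-rank matrices were analyzed by Davenport et al. (2014) and Cai and Zhou (2013). Ghadermarzy et al. (2018) and Wang and Li (2020) extended them to tensors. For a fully observed three-way tensor with Tucker ranks at most $r$, Lee and Wang (2020) prove a squared error of order $r^2(N+T+L)$ and a lower bound of order $r(N+T+L)$. Han, Willett and Zhang (2022) reach the parameter count under conditions on the singular values, and Hu et al. (2022) incorporate side information. Block structure is studied by Han, Luo, Wang and Zhang (2022). A label cost of the form $L\log r_3$ is familiar from Gao, Lu and Zhou (2015).

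In those works the observed entries are chosen independently of the outcomes. In churn data, the outcomes decide how long a customer is observed, and each customer appears under one treatment only. The closest result for such data is that of GZY. Zhou, Reich and Yang (2026) study a related causal tensor model with continuous outcomes and spatial confounding. Their Frobenius bound also carries logarithmic factors and squared or higher powers of the inverse sampling probability. We know of no earlier lower bound for the block hazard model.

Our general tools come from earlier work. Srebro et al. (2004) applied the sign-pattern bound of Warren (1968) to low-rank matrices. Zhang and Kileel (2023) bound covering numbers of polynomial images, with a term logarithmic in the ambient dimension. We avoid that term by combining Warren's bound with the random hyperplanes of Goemans and Williamson (1995). The localization argument follows Bartlett et al. (2005) and Giné and Koltchinskii (2006), and the lower bounds use Assouad's method (Tsybakov, 2009).

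Nearly parametric rates for mixtures of analytic kernels go back to Ghosal and van der Vaart (2001); see Kim (2014) for lower bounds. Li, Zhang and Bing (2026) obtain such rates for mixtures of logistic regressions by polynomial approximation. Theorem 5.5 uses the same principle. It treats mixtures of products of arbitrarily many logistic factors, with unbounded random effects, and identifies the exact power of $\log N$.

## 3 Basic setup

### 3.1 Notation and preliminaries

We write $[n]=\{1,\dots,n\}$, $\times_k$ for the mode-$k$ product, and $\|\cdot\|_F$ and $\|\cdot\|_{\max}$ for the Frobenius and entrywise maximum norms. The letters $c$ and $C$ denote positive constants that may change from line to line. They are absolute unless they carry subscripts, and $\asymp$ means equality up to absolute constants. The covariate matrix $\mathbf X\in\mathbb R^{N\times d}$, with $d\le N$, is treated as fixed.

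### 3.2 Potential outcomes and causal assumptions

Let $Y_{itl}=1$ if customer $i$ would still be retained after period $t$ under treatment $l$, and $Y_{itl}=0$ otherwise. We set $Y_{i0l}=1$, and a path that reaches zero stays there. Customer $i$ receives treatment $A_i\in[L]$ and has a follow-up window of length $F_i\in\{0,\dots,T\}$. We assume:

- A1) (Independent Units) Customers are independent, and we observe $A_i$ and the path $Y_{i,t,A_i}$ until churn or period $F_i$, whichever comes first.
- A2) (No Unmeasured Confounders) For each $l$, $A_i$ is independent of $(Y_{itl})_t$.
- A3) (Non-informative Censoring) For each $l$, $F_i$ is independent of $(Y_{itl})_t$ given $A_i$.

GZY state their censoring assumption for an indicator $\delta_i$ of being uncensored. That case is covered by $F_i=T\delta_i$. We call the laws of the pairs $(A_i,F_i)$ the *design*, and put

$$
\pi_{il}=\mathbb P(A_i=l),\qquad g_{itl}=\mathbb P(A_i=l,\ F_i\ge t).
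$$

The at-risk indicator and its mean are

$$
R_{itl}=\mathbf 1(A_i=l,\ F_i\ge t)\,Y_{i,t-1,l},\qquad q_{itl}=\mathbb E R_{itl}.
$$

### 3.3 Tensorized hazard model

The model of GZY is

$$
\mathbb P(Y_{itl}=1\mid Y_{i,t-1,l}=1)=f(\theta_{itl}),\qquad \Theta=(\theta_{itl})\in\mathbb R^{N\times T\times L}. \tag{3}
$$

The link $f:\mathbb R\to(0,1)$ is strictly increasing, log-concave and twice differentiable, with $f(\theta)+f(-\theta)=1$. The logistic link is $f(\theta)=1/(1+e^{-\theta})$. The one-period log-likelihood and Fisher information are

$$
\ell_y(\theta)=y\log f(\theta)+(1-y)\log\{1-f(\theta)\},\qquad I(\theta)=\frac{f'(\theta)^2}{f(\theta)\{1-f(\theta)\}}.
$$

The constants in (1) are $L_\alpha=\sup|\ell_y'(\theta)|$ and $\gamma_\alpha=\inf\{-\ell_y''(\theta)\}$, both taken over $y\in\{0,1\}$ and $|\theta|\le\alpha$. We assume $L_\alpha<\infty$ and $\gamma_\alpha>0$.

### 3.4 Low-rank structure and treatment clustering

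Fix a compact interval $\mathcal I$ of length $b$. Let $\mathcal P(\mathbf X)$ be the set of tensors with entries in $\mathcal I$ of the form

$$
\mathcal S\times_1(\mathbf X\mathbf B)\times_2\mathbf U_2\times_3\mathbf M. \tag{4}
$$

Here $\mathcal S\in\mathbb R^{r_1\times r_2\times r_3}$, $\mathbf B\in\mathbb R^{d\times r_1}$ and $\mathbf U_2\in\mathbb R^{T\times r_2}$ are arbitrary. The membership matrix is $\mathbf M_{lj}=\mathbf 1(z_l=j)$ for some labels $z\in[r_3]^L$. The choice $\mathbf X=\mathbf I_N$ leaves the customer factors unrestricted, as in the theorem of GZY.

Equivalently, a tensor with entries in $\mathcal I$ lies in $\mathcal P(\mathbf X)$ exactly when:

- its mode-1 fibers span a subspace of ${\rm col}(\mathbf X)$ of dimension at most $r_1$;
- its mode-2 fibers span a space of dimension at most $r_2$; and
- it has at most $r_3$ distinct treatment slices.

In particular $\mathcal P(\mathbf X)$ is compact. We assume throughout that

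$$
r_1\le d\wedge r_2r_3,\qquad r_2\le T\wedge r_1r_3,\qquad r_3\le L. \tag{5}
$$

Ranks that violate (5) can be lowered without changing $\mathcal P(\mathbf X)$.

## 4 Estimators

### 4.1 Weighted likelihood estimation for $\Theta$

For deterministic weights $0\le w_{itl}\le\bar w$, define

$$
\ell(\Theta')=\sum_{i,t,l}w_{itl}R_{itl}\,\ell_{Y_{itl}}(\theta'_{itl}).
$$

Let $\widehat\Theta$ maximize $\ell$ over $\mathcal P(\mathbf X)$, which we assume to be nonempty. The weights $w_{itl}=1/\pi_{il}$ give the inverse probability weighted likelihood of GZY. Unit weights require no knowledge of the design.

### 4.2 Polynomial least squares for retention probabilities

GZY also allow customer factors $\mathbf U_1=\mathbf X\mathbf B+\mathbf E$ with an unexplained part $\mathbf E$. We consider the following *random-effects model*:

- The link is logistic and $\Theta=\mathcal S\times_1(\mathbf X\mathbf B+\mathbf E)\times_2\mathbf U_2\times_3\mathbf M$.
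- The rows of $\mathbf E$ are i.i.d. from an arbitrary unknown law, independently of treatments and follow-up. Assumptions A1)–A3) and (3) hold given $\mathbf E$.
- The covariate part (4) has entries in $[-b_0,b_0]$ for a known $b_0>0$. The tensor $\Theta$ itself may be unbounded.
- Every $F_i$ is recorded, as it is under administrative censoring or when $F_i=T\delta_i$.

The target is $S_{itl}=\mathbb P(Y_{itl}=1)$, the retention probability given the covariates, averaged over $\mathbf E$.

Let $N\ge2$, and let $k$ be the smallest positive integer with $(\tanh b_0)^{k+1}/(1-\tanh b_0)\le1/N$. Then $k\le C_{b_0}\log N$. Fix an $N^{-2}$-net, in the maximum norm, of $\{v\in{\rm col}(\mathbf X):\|v\|_\infty\le1\}$. By a volume comparison it can be chosen with at most $(3N^2)^d$ points.

Let $\mathcal G$ consist of the $N\times L$ arrays with entries in $[-1,2]$ of the form $G_{il}=P_{z_l}(\tilde u_i)$. Here $z\in[r_3]^L$, the $P_j$ are polynomials of degree at most $k$ in $r_1$ variables, and the $\tilde u_i$ are the rows of an $N\times r_1$ matrix with columns in the net. For each $t$, set

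$$
(\widehat S_{itl})_{i,l}\in\arg\min_{G\in\mathcal G}\ \sum_{i:F_i\ge t}(Y_{i,t,A_i}-G_{i,A_i})^2. \tag{6}
$$

## 5 Statistical theory

### 5.1 Upper bound error for estimation

Let $\gamma:\mathcal I\to(0,\infty)$ be any function such that

$$
\ell_y(\theta')\le\ell_y(\theta)+\ell_y'(\theta)(\theta'-\theta)-\gamma(\theta)(\theta'-\theta)^2\qquad(\theta,\theta'\in\mathcal I,\ y\in\{0,1\}). \tag{7}
$$

Table 1 lists the quantities that enter the bound.

| Notation | Definition |
|---|---|
| $K$ | $\sup_{\theta\in\mathcal I}\max\Big\{\dfrac{I(\theta)}{\gamma(\theta)},\ \dfrac{b^2\gamma(\theta)}{1-f(\theta)},\ \dfrac{b\,f'(\theta)}{f(\theta)\{1-f(\theta)\}}\Big\}$ |
| $\Lambda$ | $1+\max_{i,l}\sum_{t}\{1-f(\theta_{itl})\}$, one plus the largest cumulative hazard |
| $\Vert\Delta\Vert_w^2$ | $\sum_{i,t,l}w_{itl}\,q_{itl}\,\gamma(\theta_{itl})\,\Delta_{itl}^2$ |

*Table 1: Notation for Theorem 5.1.*

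For the logistic link one may take $\gamma=I/(2+b)$, which gives $K=2+b$ wherever $\mathcal I$ is located (Section A.2).

**Theorem 5.1.** *Assume A1)–A3) and (3), where $\Theta$ is any tensor with entries in $\mathcal I$. For every $s>0$, with probability at least $1-e^{-s}$, all $\Theta'\in\mathcal P(\mathbf X)$ satisfy*

$$
\|\Theta'-\Theta\|_w^2\le2\{\ell(\Theta)-\ell(\Theta')\}+C\bar wK\Lambda\,(D+s). \tag{8}
$$

*Moreover,*

$$
\mathbb E\|\widehat\Theta-\Theta\|_w^2\le2\min_{\Theta'\in\mathcal P(\mathbf X)}\mathbb E\{\ell(\Theta)-\ell(\Theta')\}+C\bar wK\Lambda D. \tag{9}
$$

The theorem places no lower bound on the propensities or the follow-up probabilities. Under the positivity conditions of GZY it gives a Frobenius bound.

**Corollary 5.2.** *Let $\mathcal I=[-\alpha,\alpha]$ and $\Theta\in\mathcal P(\mathbf X)$. Suppose that $1/\pi_{il}\le w_{\max}$ and $\mathbb P(F_i\ge t,\,Y_{itl}=1\mid A_i=l)\ge p_{\min}$ for all $i,t,l$. Use either unit weights or the weights $1/\pi_{il}$. With probability at least $1-e^{-s}$,*

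$$
\|\widehat\Theta-\Theta\|_F^2\le C\,\frac{L_\alpha^2}{\gamma_\alpha^2}\,\frac{w_{\max}\log(e/p_{\min})}{p_{\min}}\,(D+s). \tag{10}
$$

*The same bound holds for every point of $\mathcal P(\mathbf X)$ whose likelihood is at least $\ell(\Theta)$. For the logistic link, $L_\alpha^2/\gamma_\alpha^2\asymp e^{2\alpha}$ can be replaced by $(1+\alpha)^2e^\alpha$.*

Having likelihood at least $\ell(\Theta)$ is also the property that GZY use of their local maximizer. To compare (10) with (1), take $d=N$ and $L\log(eL)\le N\vee T$. Then (5) gives

$$
D\le4\,\frac{r_1r_2r_3\,(N\vee T)}{\max(r_1,r_2,r_3)}.
$$

For equal ranks $r$, the factor $r^2(N\vee T)$ in (1) improves to $r(N\vee T)+r^3$. The factor $\log^2(N+T+L)$ disappears, since their confidence level only adds $s=2\log(N+T+L)$ to $D$. The factor $p_{\min}^{-2}$ improves to $p_{\min}^{-1}\log(e/p_{\min})$.

Since $w_{\min}\le L$, we also have $w_{\max}\le L\,w_{\max}/w_{\min}$, so the weight ratio enters linearly. The factor $L$ is a constant when the propensities are bounded away from zero, as GZY assume. When $L$ grows it is necessary, by Proposition 5.4.

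The largest gain occurs when $d\ll N$. For fixed $d,T,L$, ranks and positivity constants, (10) gives an error per entry of order $1/N$, while (1) does not give consistency.

### 5.2 Minimax error for estimation

To pass continuously from the covariate model to the unrestricted one, define

$$
\mathcal P_\tau(\mathbf X)=\Big\{\Theta\in\mathcal P(\mathbf I_N):\ \min_{\Theta'\in\mathcal P(\mathbf X)}\|\Theta-\Theta'\|_F^2\le\tau^2NTL\Big\}.
$$

Thus $\mathcal P_0(\mathbf X)=\mathcal P(\mathbf X)$, and $\mathcal P_\tau(\mathbf X)=\mathcal P(\mathbf I_N)$ for $\tau\ge b$.

**Theorem 5.3.** *Let $f$ be logistic and $\mathcal I=[\beta,\beta+1]$, with $h=e^{-\beta}\le1/T$. Let $0<\kappa\le1/L$ and $\tau\ge0$. For all dimensions and ranks satisfying (5),*

$$
\sup_{\mathbf X,\ {\rm design}}\ \inf_{\widetilde\Theta}\ \sup_{\Theta\in\mathcal P_\tau(\mathbf X)}\frac{\mathbb E\|\widetilde\Theta-\Theta\|_F^2}{NTL}\ \asymp\ \min\Big\{1,\ \tau^2+\frac{D}{NTL\,\kappa h}\Big\}.
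$$

*The outer supremum is over $\mathbf X\in\mathbb R^{N\times d}$ with $\mathbf 1_N\in{\rm col}(\mathbf X)$ and over designs with all $g_{itl}\ge\kappa$. The infimum is over all estimators. The rate is attained by $\widehat\Theta$ with weights $1/g_{itl}$, and also with unit weights if $\tau=0$.*

Here $h$ is the order of the churn probability per period. The condition $h\le1/T$ ensures that a constant fraction of customers would stay to the end. When $g_{itl}\equiv\kappa$, the quantity $n_{\rm eff}=NTL\kappa h$ is of the order of the expected number of recorded churn events.

All four terms of (2) are therefore necessary. Taking $\beta=\alpha-1$ also shows that the factors $e^\alpha$ and $w_{\max}/p_{\min}$ in the logistic case of Corollary 5.2 are necessary. The next result needs no condition on the horizon.

**Proposition 5.4.** *Let $f$ be logistic and $\mathcal I=[\beta,\beta+1]$. For every $\beta,N,T,L$, all ranks, every design and every estimator,*

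$$
\sup_{\Theta\in\mathcal P(\mathbf I_N)}\frac{\mathbb E\|\widetilde\Theta-\Theta\|_F^2}{NTL}\ge\frac1{64}.
$$

A customer churns at most once, so the information about that customer's own factor stays bounded as $T$ grows. The statement after Theorem 5.1 of GZY, that the error tends to zero with $N$, thus cannot hold uniformly over their model.

GZY give two definitions of $p_{\min}$. Their Table 1 uses an unconditional probability, as Corollary 5.2 does, while their condition R1 uses a one-period conditional probability. Under the second definition their bound fails. To see this, take $\beta=1$, $L=2$, uniform assignment, no censoring and $N=T\to\infty$. The tensors in our proof have rank one and entries in $[1,2]$, so they are incoherent, and the bound of GZY on the error per entry tends to zero. After clipping the estimator to $[1,2]$, this contradicts Proposition 5.4.

### 5.3 Minimax error for retention probabilities

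In the random-effects model, define

$$
\mathcal R_t(\widetilde S)=\frac1N\,\mathbb E\sum_{i,l}g_{itl}(\widetilde S_{itl}-S_{itl})^2,\qquad D^*=r_3\binom{k+r_1}{r_1}+dr_1\log N+L\log r_3 .
$$

**Theorem 5.5.** *(a) In the random-effects model, for every $\mathbf X$, every design and every $t$, the estimator (6) satisfies $\mathcal R_t(\widehat S)\le C_{b_0}D^*/N$.*

*(b) Suppose $r_2\ge r_1$, and let $N$ exceed a threshold depending only on $b_0$ and $r_1$. There is a matrix $\mathbf X$ such that, under uniform assignment and no censoring, every estimator satisfies*

$$
\sup\mathcal R_{r_1}(\widetilde S)\ge c_{b_0,r_1}\frac{(\log N)^{r_1}}N,
$$

*where the supremum is over the random-effects model.*

For fixed $b_0,d,L,r_1,r_3$, the worst-case rate is therefore $(\log N)^{r_1}/N$, uniformly over $T\ge r_2\ge r_1$. By contrast, Theorem 5.3 shows that consistent estimation of $\Theta$ requires $Tr_2=o(N)$ even without random effects.

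The bound carries over to treatment choice. Suppose all $g_{itl}\ge\kappa$, and give customer $i$ the treatment that maximizes $\sum_t\widehat S_{itl}$. Compared with the best rule based on covariates, the loss in expected lifetime up to $T$, divided by $T$, is at most

$$
2\max_l\frac1T\sum_t|\widehat S_{itl}-S_{itl}|\le2\Big\{\frac1T\sum_{t,l}(\widehat S_{itl}-S_{itl})^2\Big\}^{1/2}.
$$

By Jensen's inequality, its expected average over customers is at most $C_{b_0}\{D^*/(N\kappa)\}^{1/2}$.

## 6 Discussion

In the regime of Theorem 5.3, the error in $\Theta$ has two parts: the number of parameters divided by the number of churn events, and the heterogeneity that covariates leave unexplained. When the model is correct, propensity weights are not needed to attain this rate. Retention probabilities can be learned even when $\Theta$ cannot.

Several questions remain open. We do not know whether the factor $\Lambda$, and hence $\log(e/p_{\min})$, is needed when the cumulative hazard is large. Our estimators solve nonconvex problems, and we give no polynomial-time guarantee. It would also be useful to extend Theorem 5.5 to follow-up windows that are not recorded for customers who churn.

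# Appendix

## A Proofs

### A.1 Tools

Besides symmetrization, Dudley's entropy integral and Pinsker's inequality, we use two published results.

- **Warren (1968).** If $n\ge m$, then $n$ real polynomials of degree at most 3 in $m$ variables realize at most $(12en/m)^m$ sign vectors in $\{-1,1\}^n$.
- **Talagrand's inequality (Massart, 2000).** Let $Z=\sup_a|\sum_iV_i(a)|$ over a countable index set. Suppose the processes $V_i$ are independent and centered, with $|V_i(a)|\le2$ and $\sum_i\mathbb EV_i(a)^2\le v$. Then for $x>0$, with probability at least $1-e^{-x}$, we have $Z\le2\mathbb EZ+C(\sqrt{vx}+x)$.

All our processes are continuous on subsets of Euclidean spaces, so their suprema can be taken over countable sets.

We say that a subset of a Euclidean space has *complexity at most $D$* if it is covered by at most $e^\nu$ images of polynomial maps of degree at most 3 on $\mathbb R^m$, where $m\ge1$, $\nu\ge0$ and $m+\nu\le D$. This property passes to subsets and to affine images. The following lemmas are proved in Section A.5.

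**Lemma A.1.** *Let $\mathcal T$ have complexity at most $D$ and lie in the ball of radius $\rho$ about the origin. For $0<\varepsilon\le1$, every $\varepsilon\rho$-separated subset of $\mathcal T$ has at most $(C/\varepsilon)^{2D}$ points.*

**Lemma A.2.** *Let $\mathcal T$ have complexity at most $D$. Let $(\xi_i,Q_i)$, $i\in[N]$, be independent pairs, where $\xi_i$ is a centered random linear form and $Q_i$ is a random positive semidefinite quadratic form. Put $\bar Q=\sum_i\mathbb EQ_i$. Suppose that for all $\Delta\in\mathcal T$,*

$$
|\xi_i(\Delta)|\le H,\qquad Q_i(\Delta)\le H,\qquad\sum_i\mathbb E\xi_i(\Delta)^2\le H\bar Q(\Delta).
$$

*Then*

$$
Z=\sup_{\Delta\in\mathcal T}\Big[\tfrac12\bar Q(\Delta)+\sum_i\{\xi_i(\Delta)-Q_i(\Delta)\}\Big]
$$

*satisfies $\mathbb P\{Z>CH(D+s)\}\le e^{-s}$ for all $s>0$, and $\mathbb EZ\le CHD$.*

**Lemma A.3 (Assouad).** *For $\sigma\in\{-1,1\}^m$, let the law $\mathbb P_\sigma$ have target $\psi_\sigma=\psi_0+\sum_j\sigma_jv_j$, where the $v_j$ are orthogonal vectors in a Euclidean space. Suppose ${\rm KL}(\mathbb P_\sigma,\mathbb P_{\sigma'})\le1/2$ whenever $\sigma$ and $\sigma'$ differ in one coordinate. Then every estimator satisfies $\max_\sigma\mathbb E_\sigma\|\widetilde\psi-\psi_\sigma\|^2\ge\frac14\sum_j\|v_j\|^2$.*

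### A.2 Proof of Theorem 5.1 and Corollary 5.2

**Step 1: complexity.** For each of the $r_3^L$ label vectors, (4) is a cubic map in $dr_1+Tr_2+r_1r_2r_3$ variables. Alternatively, give each treatment its own $r_1\times r_2$ core slice. This covers $\mathcal P(\mathbf X)$ by a single cubic image in $dr_1+Tr_2+Lr_1r_2$ variables. Taking the better cover shows that $\mathcal T=\mathcal P(\mathbf X)-\Theta$ has complexity at most the number $D$ in (2). Every $\Delta\in\mathcal T$ satisfies $\|\Delta\|_{\max}\le b$.

**Step 2: one summand per customer.** Define

$$
\xi_i(\Delta)=\sum_{t,l}w_{itl}R_{itl}\,\ell'_{Y_{itl}}(\theta_{itl})\Delta_{itl},\qquad Q_i(\Delta)=\sum_{t,l}w_{itl}R_{itl}\,\gamma(\theta_{itl})\Delta_{itl}^2 .
$$

These pairs are independent across $i$, and $\bar Q(\Delta)=\|\Delta\|_w^2$. By (7),

$$
\ell(\Theta+\Delta)-\ell(\Theta)\le\sum_i\{\xi_i(\Delta)-Q_i(\Delta)\}. \tag{11}
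$$

We have $\ell_y'=(y-f)f'/\{f(1-f)\}$. By A2), A3) and (3), given $(A_i,F_i)$ the variables $R_{itl}\{Y_{itl}-f(\theta_{itl})\}$ are martingale differences in $t$, and they vanish for $l\ne A_i$. Hence $\mathbb E\xi_i=0$ and

$$
\sum_i\mathbb E\xi_i(\Delta)^2=\sum_{i,t,l}w_{itl}^2\,q_{itl}\,I(\theta_{itl})\Delta_{itl}^2\le\bar wK\,\bar Q(\Delta).
$$

Among the periods in which customer $i$ is at risk, at most one has $Y_{itl}=0$. In the others the residual equals $1-f(\theta_{itl})$. Therefore

$$
|\xi_i(\Delta)|\le\bar wK\sum_{t,l}R_{itl}\,|Y_{itl}-f(\theta_{itl})|\le\bar wK\Lambda,
$$

$$
Q_i(\Delta)\le\bar wK\sum_{t,l}R_{itl}\{1-f(\theta_{itl})\}\le\bar wK\Lambda.
$$

Lemma A.2 thus applies with $H=\bar wK\Lambda$. By (11), every $\Theta'\in\mathcal P(\mathbf X)$ satisfies

$$
\tfrac12\|\Theta'-\Theta\|_w^2\le\ell(\Theta)-\ell(\Theta')+Z,
$$

which proves (8). For (9), apply this inequality to $\widehat\Theta$, use $\ell(\widehat\Theta)\ge\ell(\Theta')$ for a fixed $\Theta'$, and take expectations.

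**Step 3: constants for a general link.** On $[-\alpha,\alpha]$, Taylor's theorem gives (7) with $\gamma\equiv\gamma_\alpha/2$. Direct calculation shows that

$$
I=-f\ell_1''-(1-f)\ell_0''=|\ell_0'\ell_1'|,\qquad\frac{f'}{f(1-f)}=|\ell_0'|+|\ell_1'|,\qquad\frac I{1-f}=|\ell_0'|\,\frac{f'}{f(1-f)}.
$$

Consequently $\gamma_\alpha\le I\le L_\alpha^2$, $f'/\{f(1-f)\}\le2L_\alpha$ and $I/(1-f)\le2L_\alpha^2$.

Now apply (7) with $y=1$, $\theta=\alpha$ and $\theta'=0$. Since $\ell_1(\alpha)\le0\le\ell_1'(\alpha)$ and $f(0)=1/2$, we get $\alpha^2\gamma_\alpha\le2\log2$. The three terms defining $K$ are at most $2L_\alpha^2/\gamma_\alpha$, $4\alpha^2L_\alpha^2$ and $4\alpha L_\alpha$. As $L_\alpha^2/\gamma_\alpha\ge1$, it follows that $K\le6L_\alpha^2/\gamma_\alpha$.

**Step 4: constants for the logistic link.** Here $-\ell_y''=I=f'=f(1-f)$ and $|(\log I)'|\le1$. With $x=|\theta'-\theta|\le b$, the Taylor remainder is negative, and its magnitude is at least

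$$
I(\theta)\int_0^x(x-u)e^{-u}\,du=I(\theta)(e^{-x}-1+x)\ge\frac{I(\theta)\,x^2}{2+x}.
$$

The last step is the inequality $e^{-x}\ge(2-x)/(2+x)$. So (7) holds with $\gamma=I/(2+b)$, and then $K=2+b$.

**Step 5: the corollary.** Since $p_{\min}\le\prod_tf(\theta_{itl})\le\exp[-\sum_t\{1-f(\theta_{itl})\}]$, we have $\Lambda\le\log(e/p_{\min})$. Also $q_{itl}\ge\pi_{il}\,p_{\min}$. Take $\bar w=1$ for unit weights and $\bar w=w_{\max}$ for inverse propensity weights. In both cases $w_{itl}q_{itl}/\bar w\ge p_{\min}/w_{\max}$.

By (8), on an event of probability at least $1-e^{-s}$, every $\Theta'\in\mathcal P(\mathbf X)$ with $\ell(\Theta')\ge\ell(\Theta)$ satisfies

$$
\|\Theta'-\Theta\|_F^2\le C\,\frac K{\inf_{\mathcal I}\gamma}\,\frac{w_{\max}\log(e/p_{\min})}{p_{\min}}\,(D+s).
$$

Step 3 bounds $K/\inf\gamma$ by $12L_\alpha^2/\gamma_\alpha^2$. For the logistic link, Step 4 and $I\ge e^{-\alpha}/4$ bound it by $16(1+\alpha)^2e^\alpha$. ∎

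### A.3 Proof of Theorem 5.3 and Proposition 5.4

Put $\bar I=\sup_{\mathcal I}I$. The score is centered, so for tensors with entries in $\mathcal I$, Taylor's theorem gives

$$
\mathbb E_\Theta\{\ell(\Theta)-\ell(\Theta')\}\le\frac{\bar I}2\sum_{i,t,l}w_{itl}\,q_{itl}\,(\theta_{itl}-\theta'_{itl})^2. \tag{12}
$$

For unit weights, the left side is the Kullback–Leibler divergence between the two laws of the data. This remains true if all $F_i$ are recorded, since the design does not depend on $\Theta$.

**Step 1: upper bound.** Since $h\le1/T\le1$, on $\mathcal I$ we have $h/8\le I\le h$ and $1-f\le h$. Every survival probability is at least $(1+h)^{-T}\ge e^{-1}$. Thus $\Lambda\le2$ and $g_{itl}/e\le q_{itl}\le g_{itl}$. We use $\gamma=I/3$ and $K=3$.

With weights $1/g_{itl}$ and $\bar w=1/\kappa$, (9) and (12) give

$$
c\,h\,\mathbb E\|\widehat\Theta-\Theta\|_F^2\le h\tau^2NTL+CD/\kappa.
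$$

With unit weights and $\tau=0$, they give $c\,\kappa h\,\mathbb E\|\widehat\Theta-\Theta\|_F^2\le CD$. The error per entry is also at most one. This proves the upper bound.

**Step 2: the term $\tau^2$, and Proposition 5.4.** This step holds for any $\beta$, $T$ and design. Let $\varepsilon=\min(\tau,1/4)$. For $\sigma\in\{-1,1\}^N$, set $\theta_{itl}=\beta+\frac12+\varepsilon\sigma_i$. These tensors lie in $\mathcal P(\mathbf I_N)$. If $\mathbf 1_N\in{\rm col}(\mathbf X)$, they also lie in $\mathcal P_\tau(\mathbf X)$, because the constant tensor $\beta+\frac12$ is then in $\mathcal P(\mathbf X)$.

For every $\theta\in\mathcal I$ we have $\bar I\le eI(\theta)\le e\{1-f(\theta)\}$. The sum $\sum_{t,l}q_{itl}\{1-f(\theta_{itl})\}$ is the probability that the churn of customer $i$ is recorded, so it is at most one. By (12), changing one sign gives a divergence of at most $2e\varepsilon^2<1/2$. Lemma A.3 bounds the risk per entry below by $\varepsilon^2/4$. The case $\varepsilon=1/4$ is Proposition 5.4.

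**Step 3: reduction to partitions.** Assign treatments uniformly. Independently, let $F_i=T$ with probability $L\kappa$ and $F_i=0$ otherwise, so that $g_{itl}=\kappa$. For a partition of $[N]\times[T]\times[L]$ into cells $E_1,\dots,E_m$, define

$$
\Theta_\sigma=\beta+\tfrac12+\sum_{j=1}^m\sigma_j\varepsilon_j\mathbf 1_{E_j},\qquad\varepsilon_j^2=\tfrac14\min\Big\{1,\frac1{\kappa h|E_j|}\Big\}.
$$

Call the partition *admissible* if every $\Theta_\sigma$ lies in $\mathcal P(\mathbf X)$ and every cell has at least $NTL/(16m)$ elements. By (12), changing $\sigma_j$ gives a divergence of at most $2\kappa h\varepsilon_j^2|E_j|\le1/2$. For an admissible partition, Lemma A.3 therefore gives

$$
\max_\sigma\frac{\mathbb E\|\widetilde\Theta-\Theta_\sigma\|_F^2}{NTL}\ge\frac1{16NTL}\sum_j\min\Big\{|E_j|,\frac1{\kappa h}\Big\}\ge\frac1{256}\min\Big\{1,\frac m{NTL\kappa h}\Big\}. \tag{13}
$$

**Step 4: four admissible partitions.** A set of $n$ objects can be split into $a\le n$ parts, each with at least $n/(2a)$ objects. All splits below are of this kind, and (5) ensures that they exist.

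Split the customers into $d$ cohorts, and let $\mathbf X$ be the matrix of cohort indicators. Split the cohorts into $r_1$ customer blocks, the periods into $r_2$ time blocks, and the treatments into $r_3$ treatment blocks. These blocks have at least $N/(4r_1)$ customers, $T/(2r_2)$ periods and $L/(2r_3)$ treatments, respectively. We check membership in $\mathcal P(\mathbf X)$ by the criterion of Section 3.4.

(a) $m=r_1r_2r_3$. The cells are the products of three blocks. Each $\Theta_\sigma$ is constant on blocks in every mode.

(b) $m=dr_1$. Split the $r_2r_3$ products of a time block and a treatment block into $r_1$ classes. A cell is the product of a cohort and a class. There are at most $r_1$ distinct mode-1 fibers, all in ${\rm col}(\mathbf X)$. In the other two modes $\Theta_\sigma$ is constant on blocks.

(c) $m=Tr_2$. Split the $r_1r_3$ products of a customer block and a treatment block into $r_2$ classes. A cell is the product of a single period and a class. There are at most $r_2$ distinct mode-2 fibers. In the other two modes $\Theta_\sigma$ is constant on blocks.

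(d) $m=LJ$, where $r_3\ge2$ and $J=\min(\lfloor\log_2r_3\rfloor,r_1r_2)$. Split the $r_1r_2$ products of a customer block and a time block into $J$ classes. A cell is the product of a class and a single treatment. Its amplitude $\varepsilon_j$ depends only on the class, so there are at most $2^J\le r_3$ distinct treatment slices. In the other two modes $\Theta_\sigma$ is constant on blocks.

In each case, multiplying the size bounds gives $|E_j|\ge NTL/(16m)$. For example, in (b) a cell has at least

$$
\frac N{2d}\cdot\frac{r_2r_3}{2r_1}\cdot\frac{TL}{4r_2r_3}=\frac{NTL}{16dr_1}
$$

elements. Since $\lfloor\log_2r_3\rfloor\ge\frac12\log r_3$, the largest of these values of $m$ is at least $D/5$. Taking the larger of (13) and the bound from Step 2 completes the proof. ∎

### A.4 Proof of Theorem 5.5

Write $r=r_1$. Steps 1–3 prove (a) for a fixed $t$, and Steps 4–5 prove (b).

**Step 1: normalization and rounding.** Take a basis matrix of ${\rm col}(\mathbf X\mathbf B)$. Choose rows that form a square submatrix of largest absolute determinant, and multiply on the right by its inverse. By Cramer's rule the new basis has entries in $[-1,1]$, and it contains an identity submatrix. Pad it with zero columns to width $r$, and call its rows $u_i$. Then

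$$
\theta_{it'l}=u_i^\top a_{t',z_l}+\zeta_{i,t',z_l}.
$$

Here the vectors $a_{t',j}\in\mathbb R^r$ are deterministic and vanish in the padded coordinates, and the arrays $(\zeta_{i,t',j})_{t',j}$ are i.i.d. over $i$. We consider only labels $j$ that occur in $z$. For these, $|u_i^\top a_{t',j}|\le b_0$ for all $i$, and the identity submatrix gives $\|a_{t',j}\|_\infty\le b_0$. We have

$$
S_{itl}=\Psi_{z_l}(u_i),\qquad\Psi_j(u)=\mathbb E\prod_{t'\le t}f(u^\top a_{t',j}+\zeta_{1,t',j}).
$$

Round each column to the net, obtaining rows $\tilde u_i$. Then

$$
|(\tilde u_i-u_i)^\top a_{t',j}|\le rb_0/N^2\le b_0/N,\qquad|\tilde u_i^\top a_{t',j}|\le2b_0 .
$$

The gradient of $\prod_{t'}f(\theta_{t'})$ has $\ell_1$ norm $x\prod_{t'}f(\theta_{t'})\le xe^{-x}\le1$, where $x=\sum_{t'}\{1-f(\theta_{t'})\}$. Hence $|\Psi_j(\tilde u_i)-\Psi_j(u_i)|\le b_0/N$.

**Step 2: an approximation independent of $t$.** For complex $\theta$ with $|{\rm Im}\,\theta|<\pi/2$ we have ${\rm Re}\,e^{-\theta}>0$, so $|f(\theta)|\le1$. This bound is preserved under products and expectations. Thus $\Psi_j$ is holomorphic and bounded by one on

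$$
\{u\in\mathbb C^r:\ |{\rm Im}\,u^\top a_{t',j}|<\pi/2\ \text{ for all }t'\le t\}.
$$

On the unit disc, let

$$
\chi(\omega)=\frac1{2b_0}\log\frac{1+\omega}{1-\omega}.
$$

Then $|{\rm Im}\,\chi|<\pi/(4b_0)$, $\chi(0)=0$ and $\chi(\tanh b_0)=1$. For real $u$ with all $|u^\top a_{t',j}|\le2b_0$, the function

$$
\omega\mapsto\Psi_j\{\chi(\omega)u\}=\sum_{n\ge0}p_{j,n}(u)\,\omega^n
$$

is holomorphic and bounded by one on the disc. Cauchy's estimate gives $|p_{j,n}(u)|\le1$. Substituting $\chi(\omega)u$ into the Taylor series of $\Psi_j$ at zero, and using $\chi(0)=0$, shows that $p_{j,n}$ is a real polynomial of degree at most $n$.

Put $P_j=\sum_{n\le k}(\tanh b_0)^np_{j,n}$. By the choice of $k$, we have $|P_j(\tilde u_i)-\Psi_j(\tilde u_i)|\le1/N$. Therefore the array $G^0_{il}=P_{z_l}(\tilde u_i)$ belongs to $\mathcal G$, and $|G^0_{il}-S_{itl}|\le(b_0+1)/N$.

**Step 3: least squares.** Let $S=(S_{itl})_{i,l}$. The class $\mathcal G$ lies in a union of at most $r_3^L(3N^2)^{dr}$ linear spaces of dimension at most $r_3\binom{k+r}r$. So $\mathcal G-S$ has complexity at most $CD^*$. Define

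$$
\xi_i(\Delta)=2\cdot\mathbf 1(F_i\ge t)(Y_{i,t,A_i}-S_{i,t,A_i})\Delta_{i,A_i},\qquad Q_i(\Delta)=\mathbf 1(F_i\ge t)\Delta_{i,A_i}^2.
$$

The random effects are independent of $(A_i,F_i)$, so $\xi_i$ is centered. Since $|\Delta_{il}|\le2$ and a Bernoulli variance is at most $1/4$, Lemma A.2 applies with $H=4$ and $\bar Q(\Delta)=\sum_{i,l}g_{itl}\Delta_{il}^2$.

By (6), $\widehat S-S$ maximizes $\sum_i(\xi_i-Q_i)$ over $\mathcal G-S$. Hence

$$
\tfrac12\bar Q(\widehat S-S)\le Z-\sum_i(\xi_i-Q_i)(G^0-S).
$$

The expectation of the right side is at most $CD^*+\bar Q(G^0-S)\le CD^*+(b_0+1)^2/N$. This proves (a).

**Step 4: interpolation by signed mixtures.** Let $n\ge1$ and $\delta=\min(e^{b_0}-1,1)$. Put $x_a=1+a\delta/n$ for $a\in[n]$, and $y_j=1+j/n$ for $0\le j\le n$. Expand in partial fractions:

$$
\varphi_a(x)=\frac{\prod_{a'\ne a}(x-x_{a'})}{\prod_{j=0}^n(x+y_j)}=\sum_{j=0}^n\frac{\lambda_{aj}}{x+y_j}.
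$$

Since $\varphi_a(x)=O(x^{-2})$ at infinity, $\sum_j\lambda_{aj}=0$. Let $\mu_a$ be the signed measure with mass $\lambda_{aj}/\{x_a\varphi_a(x_a)\}$ at $-\log y_j$, for $0\le j\le n$. It has total mass zero. Because $f(\log x-\log y)=x/(x+y)$,

$$
\int f(\log x_{a'}+\eta)\,\mu_a(d\eta)=\mathbf 1(a=a'). \tag{14}
$$

Using $n!\ge(n/e)^n$ and $\binom nj\le2^n$, we obtain

$$
|\lambda_{aj}|\le\frac{4^nn^n}{j!\,(n-j)!}\le(8e)^n,\qquad|\varphi_a(x_a)|\ge\frac{(\delta/n)^{n-1}(a-1)!\,(n-a)!}{4^{n+1}}\ge\frac14\Big(\frac\delta{8e}\Big)^n.
$$

So each atom of $\mu_a$ has absolute mass at most $B^n$, where $B=256e^2/\delta$.

**Step 5: the hypercube.** Let $n=\lfloor c_{b_0,r}\log N\rfloor$ and $\varepsilon^2=n^r/(32\cdot3^rN)$. For a small enough constant and all large $N$,

$$
n^r\le N,\qquad\varepsilon\,n^rB^{nr}\le(n+1)^{-r}. \tag{15}
$$

Distribute the customers as evenly as possible over the $n^r$ points $(\log x_{a_1},\dots,\log x_{a_r})$, $\mathbf a\in[n]^r$. These points form the first $r$ columns of $\mathbf X$, and any other columns are zero. Let $\mathbf B$ select the first $r$ columns. Choose $\mathcal S$ and $\mathbf U_2$ so that, for every treatment,

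$$
\theta_{it'l}=X_{it'}+E_{it'}\quad(t'\le r),\qquad\theta_{it'l}=0\quad(t'>r).
$$

This is possible because $r\le r_2\le T$. The covariate part lies in $[0,b_0]$.

Let $\Pi_0$ be the uniform law on $\{-\log y_0,\dots,-\log y_n\}^r$. For signs $(\sigma_{\mathbf a})$, draw the rows of $\mathbf E$ from

$$
\Pi_\sigma=\Pi_0+\varepsilon\sum_{\mathbf a\in[n]^r}\sigma_{\mathbf a}\,\mu_{a_1}\otimes\cdots\otimes\mu_{a_r}.
$$

This is a probability measure by (15). By (14), a customer at grid point $\mathbf a$ has $S_{irl}$ equal to its value under $\Pi_0$ plus $\varepsilon\sigma_{\mathbf a}$. Retention probabilities before period $r$ do not depend on $\sigma$, because each $\mu_{a_r}$ has mass zero. After period $r$, every hazard equals $1/2$.

Changing $\sigma_{\mathbf a}$ therefore affects only the at most $2N/n^r$ customers at $\mathbf a$. For each of them, it moves probability $2\varepsilon$ between churn in period $r$ and retention beyond period $r$. The conditional law of the path within each of these two events is unchanged. Both events have probability at least $3^{-r}$, since $x/(x+y)\in[1/3,2/3]$ for $x,y\in[1,2]$. Bounding each customer's divergence by the chi-square divergence gives a total of at most

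$$
\frac{2N}{n^r}\cdot2\cdot3^r(2\varepsilon)^2=\frac12.
$$

Apply Lemma A.3 with the squared norm $(NL)^{-1}\sum_{i,l}\Delta_{il}^2$. It gives $\max_\sigma\mathcal R_r(\widetilde S)\ge\varepsilon^2/4$, which proves (b). ∎

### A.5 Proof of Lemmas

#### A.5.1 Proof of Lemma A.1

By scaling, take $\rho=1$. Consider $M$ points of one polynomial image that lie in the unit ball and are $\varepsilon$-separated. It suffices to show $M\le(C/\varepsilon)^{2m}$, so we may assume $\log M>m$.

For two of these points $x$ and $x'$, let $\vartheta$ be the angle between $(x,1)$ and $(x',1)$. Then

$$
\sin^2\vartheta=\frac{\|x\|^2\|x'\|^2-\langle x,x'\rangle^2+\|x-x'\|^2}{(1+\|x\|^2)(1+\|x'\|^2)}\ge\frac{\varepsilon^2}4.
$$

For a standard Gaussian vector $V$, the affine function $x\mapsto\langle V,(x,1)\rangle$ has opposite signs at $x$ and $x'$ with probability $\vartheta/\pi\ge\varepsilon/(2\pi)$.

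Draw $n=\lceil(4\pi/\varepsilon)\log M\rceil$ such functions independently, and note that $m\le n\le14\varepsilon^{-1}\log M$. The probability that some pair is never separated is at most $\binom M2M^{-2}<1$. So for some draw, the $M$ points have distinct sign vectors with no zero entry.

Composing with the parametrization gives $n$ polynomials of degree at most 3 in $m$ variables. Warren's bound yields $M\le(12en/m)^m$. With $y=(\log M)/m$, this gives

$$
e^y\le168e\,y/\varepsilon\le(168e/\varepsilon)\,e^{y/2}.
$$

Hence $M=e^{my}\le(168e/\varepsilon)^{2m}$. Summing over the at most $e^\nu$ images proves the lemma. ∎

#### A.5.2 Proof of Lemma A.2

Dividing $\xi_i$ and $Q_i$ by $H$, we may take $H=1$. For $\rho>0$, let $\mathcal T_\rho=\{\Delta\in\mathcal T:\bar Q(\Delta)\le\rho^2\}\cup\{0\}$. Adding the origin increases covering numbers by at most one.

Since $Q_i^{1/2}$ is a seminorm bounded by one on $\mathcal T_\rho$,

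$$
|Q_i(\Delta)-Q_i(\Delta')|\le2\,Q_i(\Delta-\Delta')^{1/2}\qquad(\Delta,\Delta'\in\mathcal T_\rho).
$$

Let $\epsilon_i$ be independent random signs. Given the data, the process $\sum_i\epsilon_iQ_i(\Delta)$ is thus sub-Gaussian with respect to the seminorm $2(\sum_iQ_i)^{1/2}$. This seminorm is the Euclidean norm of a linear image of $\Delta$, so Lemma A.1 applies to it for every realization of the data. Symmetrization, Dudley's integral and Jensen's inequality give

$$
a:=\mathbb E\sup_{\mathcal T_\rho}\Big|\sum_iQ_i-\bar Q\Big|\le C\sqrt D\ \mathbb E\sup_{\mathcal T_\rho}\Big(\sum_iQ_i\Big)^{1/2}\le C\sqrt{D(\rho^2+a)}.
$$

Hence $a\le C(\rho\sqrt D+D)$.

On $\mathcal T_\rho$, the quadratic forms $\xi_i^2$ are also bounded by one and have total mean at most $\rho^2$. The same argument therefore gives $\mathbb E\sup_{\mathcal T_\rho}\sum_i\xi_i^2\le C(\rho^2+D)$. Applying symmetrization and Dudley's integral to the linear image $(\xi_i(\Delta))_i$ now yields

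$$
\mathbb E\sup_{\mathcal T_\rho}\Big|\sum_i\xi_i\Big|\le C\sqrt D\ \mathbb E\sup_{\mathcal T_\rho}\Big(\sum_i\xi_i^2\Big)^{1/2}\le C(\rho\sqrt D+D).
$$

Let $Z_\rho=\sup_{\mathcal T_\rho}|\sum_i(\xi_i-Q_i+\mathbb EQ_i)|$. The summands are centered and bounded by 2, and their total variance is at most $4\rho^2$. By Talagrand's inequality, with probability at least $1-e^{-x}$,

$$
Z_\rho\le C\big(\rho\sqrt{D+x}+D+x\big).
$$

For $j\ge0$, take $\rho_j^2=2^jC_0(D+s)$ and $x_j=s+j+1$. Since $D\ge1$, we have $D+x_j\le2\rho_j^2/C_0$. For a large absolute constant $C_0$, it follows that $Z_{\rho_j}\le\rho_j^2/4$ for all $j$, with probability at least $1-\sum_je^{-x_j}\ge1-e^{-s}$.

On this event, fix $\Delta\in\mathcal T$ and let $j$ be the smallest index with $\bar Q(\Delta)\le\rho_j^2$. Then $\rho_j^2\le2\bar Q(\Delta)+\rho_0^2$, so

$$
\sum_i\{\xi_i(\Delta)-Q_i(\Delta)\}\le-\bar Q(\Delta)+\frac{\rho_j^2}4\le-\frac12\bar Q(\Delta)+\frac{\rho_0^2}4.
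$$

This is the tail bound. Integrating it over $s$ gives the bound on $\mathbb EZ$. ∎

#### A.5.3 Proof of Lemma A.3

Let $\widetilde\sigma_j$ be the sign of $\langle\widetilde\psi-\psi_0,v_j\rangle$, with ties broken arbitrarily. By orthogonality,

$$
\|\widetilde\psi-\psi_\sigma\|^2\ge\sum_j\|v_j\|^2\,\mathbf 1(\widetilde\sigma_j\ne\sigma_j).
$$

By Pinsker's inequality, laws whose indices differ in one coordinate are within total variation distance $1/2$. For uniformly distributed $\sigma$, each event $\{\widetilde\sigma_j\ne\sigma_j\}$ therefore has probability at least $1/4$. Averaging over $\sigma$ proves the lemma. ∎
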